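\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\hT}{\hat{\mathbf{\Theta}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{Screening Graphical Models With Hubs by a Change of Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the question of when the hub graphical lasso returns a block diagonal estimate. Tan et al.\ (2014) gave a sufficient condition, proved with Fischer's determinant inequality, and a necessary condition, proved with a dual representation of the hub penalty, the minimax theorem, and subgradients. We derive each condition in one paragraph by changing the sign of the variables in one block. The only other ingredients are convexity and the triangle inequality. The sufficient condition is obtained under a slightly weaker hypothesis than before. The necessary condition is obtained with a non-strict inequality, as in the original proof; we show by example that the strict inequality in the original statement is false.
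\end{abstract}

\section{Introduction}

A Gaussian graphical model describes the conditional dependencies among $p$ variables through the non-zero entries of their inverse covariance matrix. The graphical lasso estimates this matrix by maximizing an $\ell_1$-penalized likelihood \citep[see, e.g.,][]{FHT08}. For networks in which a few nodes have very many neighbors, \citet{Tan14} introduced the \emph{hub graphical lasso} (HGL), which uses a penalty adapted to such nodes.

These estimators are expensive to compute when $p$ is large, and so it is useful to know in advance that the solution splits into blocks. Rules that detect this from the empirical covariance matrix were found by \citet{WFS11} and \citet{MH12} for the graphical lasso, and by \citet{Yang12}, \citet{DWW14}, \citet{Mohan14}, and \citet{WLL26}, among others, for the joint estimation of several graphs. The main theoretical result of \citet[Theorems 1 and 2]{Tan14} is such a rule for HGL. It consists of a sufficient condition and a necessary condition.

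However, the hub penalty is itself the value of an optimization problem, which makes its subgradients awkward to handle. To prove necessity, \citet{Tan14} dualize the three norms in the penalty, exchange a minimum with a maximum, and identify the subgradients with solutions of the resulting dual problem. Their proof of sufficiency is a separate argument, based on Fischer's inequality and on the monotonicity of the column norms.

In this paper, we obtain both conditions from one observation: changing the sign of a block of variables affects neither the determinant nor the penalty. For sufficiency, we average a solution with its sign-changed copy. For necessity, we perturb one entry of the solution, and the same symmetry shows that the determinant does not move to first order. No determinant inequality, dual problem, minimax theorem, or subgradient is needed.

In related work, \citet{Vu18} explained the screening rule for the graphical lasso, and for many other estimators, by invariance under sign changes. This is the closest precedent for our use of symmetry. His general theory represents a penalty as the support function of a convex set; for the hub penalty, describing that set is the duality step that we avoid. Averaging over a symmetry is a standard device in convex optimization \citep[see, e.g.,][]{GP04}, and it is classical that the block diagonal part of a matrix is an average of conjugates of that matrix \citep[see, e.g.,][]{Bhatia00}; this is one way to prove Fischer's inequality. The idea of comparing a solution with its block diagonal part is taken from \citet{Tan14}. An expansion of the log-determinant in off-block directions was used by \citet{ZB14}, to prove a sufficient condition for a different penalty. Our contribution is the short direct proof for HGL that results from combining these ideas.

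Section~\ref{sec:hgl} recalls the estimator and states the two conditions, together with a result on their sharpness. Section~\ref{sec:discussion} contains a discussion. The two conditions are proved in Appendix A, and their sharpness in Appendix B.

\section{The Hub Graphical Lasso}
\label{sec:hgl}

In this section, $\bS$ is a symmetric $p\times p$ matrix, such as an empirical covariance matrix. We fix tuning parameters $\lambda_1,\lambda_2,\lambda_3\ge 0$ and an exponent $1\le q\le\infty$.

\subsection{Formulation}

The \emph{hub penalty function} $\mathrm{P}(\bT)$ of a symmetric matrix $\bT$ is the minimum of
\[
R(\bV,\bZ)=\lambda_1\|\bZ-\diag(\bZ)\|_1+\lambda_2\|\bV-\diag(\bV)\|_1
+\lambda_3\sum_{j=1}^p\|(\bV-\diag(\bV))_j\|_q
\]
over all decompositions $\bT=\bZ+\bV+\bV^T$. Here $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, and the subscript $j$ selects a column. An \emph{HGL solution} $\hT$ minimizes $-\log\det\bT+\trace(\bS\bT)+\mathrm{P}(\bT)$ over symmetric positive definite matrices. Equivalently, $\hT$ arises from a pair $(\bV,\bZ)$, with $\bZ$ symmetric, that minimizes
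\begin{equation}
\label{eq:F}
F(\bV,\bZ)=-\log\det\bT+\trace(\bS\bT)+R(\bV,\bZ),
\qquad \text{where } \bT=\bZ+\bV+\bV^T\succ 0 .
\end{equation}
We work with (\ref{eq:F}) throughout, and we use the familiar fact that $-\log\det$ is strictly convex on the positive definite matrices.\footnote{For symmetric $\bE\ne\mathbf{0}$, the second derivative of $-\log\det(\bT+t\bE)$ at $t=0$ is $\|\bT^{-1/2}\bE\bT^{-1/2}\|_F^2>0$.}

\subsection{Conditions for a Block Diagonal Solution}

Partition $\{1,\ldots,p\}$ into blocks $C_1,\ldots,C_K$. We call a matrix \emph{block diagonal} if its $(i,j)$ entry is zero whenever $i$ and $j$ lie in different blocks. The two thresholds of \citet{Tan14} are
\[
a=\min\left\{\lambda_1,\frac{\lambda_2}{2}\right\}
\qquad\text{and}\qquad
b=\min\left\{\lambda_1,\frac{\lambda_2+\lambda_3}{2}\right\}.
\]

\begin{theorem}
\label{thm:suff}
If $|S_{ij}|\le a$ for all $i$ and $j$ in different blocks, then any HGL solution is block diagonal.
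\end{theorem}

\begin{theorem}
\label{thm:nec}
If an HGL solution is block diagonal, then $|S_{ij}|\le b$ for all $i$ and $j$ in different blocks.
\end{theorem}

Theorem~\ref{thm:suff} contains Theorem 1 of \citet{Tan14}, which assumes that $|S_{ij}|<a$. Their Theorem 2 is stated with the conclusion $|S_{ij}|<b$, whereas its proof ends with $|S_{ij}|\le b$. We will see next that the non-strict form is the correct one.

\subsection{Sharpness of the Conditions}

We now show that neither threshold can be improved. This result is not used in the proofs of Theorems~\ref{thm:suff} and~\ref{thm:nec}.

\begin{proposition}
\label{prop:sharp}
Let $\bS$ have diagonal entries $\sigma$ and off-diagonal entries $\tau$, where $\sigma>\tau\ge0$, and take the blocks $\{1\}$ and $\{2,\ldots,p\}$.
\begin{enumerate}
\item[(i)] If $p=2$ and $\tau=b$, then the HGL solution is block diagonal.
\item[(ii)] If $q>1$, $\tau>a$, and $p$ is large enough, then the HGL solution is not block diagonal.
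\end{enumerate}
\end{proposition}

By (i), the inequality in Theorem~\ref{thm:nec} cannot be made strict, for any choice of the tuning parameters. By (ii), when $q>1$, the number $a$ is the largest threshold for which Theorem~\ref{thm:suff} holds in every dimension.

\section{Discussion}
\label{sec:discussion}

We have derived both screening conditions for HGL from a single symmetry. The larger saving is in the necessary condition, where the triangle inequality takes the place of the entire duality argument. The original proof of the sufficient condition is already short once Fischer's inequality is granted. There, our gain is that one convexity step handles the determinant and the column norms together, and also covers the boundary case $|S_{ij}|=a$.

The proof of Theorem~\ref{thm:suff} uses only that $-\log\det$ is strictly convex on a convex domain, and that both the function and the domain are invariant under sign changes. These properties are shared by $\frac12\|\mathbf{\Sigma}\|_F^2$ on $\{\mathbf{\Sigma}\succeq\epsilon\mathbf{I}\}$. Hence the same proof, with $-\bS$ in place of $\bS$, gives Theorem~\ref{thm:suff} for the hub covariance graph of \citet{Tan14}, which minimizes $\frac12\|\mathbf{\Sigma}-\bS\|_F^2+\mathrm{P}(\mathbf{\Sigma})$ over that set.

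\section*{Appendix A: Conditions for a Block Diagonal Solution}

We first fix the notation for both proofs. Given a block $C_k$, let $\mathcal{C}$ be the set of ordered pairs $(i,j)$ with exactly one index in $C_k$. Let $\bD$ be the diagonal matrix with entries $-1$ on $C_k$ and $+1$ elsewhere. The \emph{sign change} $\mathbf{A}\mapsto\bD\mathbf{A}\bD$ negates the entries in $\mathcal{C}$ and fixes all others. Since $\bD$ is orthogonal, it preserves determinants and positive definiteness.

\subsection*{Proof of Theorem~\ref{thm:suff} (Sufficient Condition)}

\begin{proof}
Fix a block $C_k$. Write $F=G+H$, where $H$ collects the trace terms and the $\ell_1$ terms of (\ref{eq:F}) that are indexed by $\mathcal{C}$. Since $\bS$ and $\mathcal{C}$ are symmetric, and $|S_{ij}|\le a$ on $\mathcal{C}$,
\[
H(\bV,\bZ)=\sum_{(i,j)\in\mathcal{C}}
\Big[\big(S_{ij}Z_{ij}+\lambda_1|Z_{ij}|\big)+\big(2S_{ij}V_{ij}+\lambda_2|V_{ij}|\big)\Big]\ge0 .
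\]
The remainder $G$ consists of $-\log\det\bT$, the column norms, and the trace and $\ell_1$ terms outside $\mathcal{C}$. Each of these is convex and invariant under the sign change. Let $\bB=(\bV,\bZ)$ minimize $F$, with $\hT=\bZ+\bV+\bV^T$, and let $\bB'=(\bD\bV\bD,\bD\bZ\bD)$. The midpoint $\bM=(\bB+\bB')/2$ is feasible and vanishes on $\mathcal{C}$, so $H(\bM)=0$. If $\hT\ne\bD\hT\bD$, then strict convexity of $-\log\det$ gives
\[
F(\bM)=G(\bM)<\frac{G(\bB)+G(\bB')}{2}=G(\bB)\le F(\bB),
\]
a contradiction. Thus $\hT=\bD\hT\bD$, that is, $\hT$ vanishes on $\mathcal{C}$. This holds for every block $C_k$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:nec} (Necessary Condition)}

\begin{proof}
Let $(\bV,\bZ)$ minimize $F$, with $\hT=\bZ+\bV+\bV^T$ block diagonal. Take $i\in C_k$ and $j\notin C_k$, and let $\bE$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. The sign change maps $\hT+t\bE$ to $\hT-t\bE$, so $\det(\hT+t\bE)$ is an even polynomial in $t$. For small $|t|$, we therefore have $\hT+t\bE\succ0$ and
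\[
\log\det(\hT+t\bE)=\log\det\hT+O(t^2).
\]
We can move from $\hT$ to $\hT+t\bE$ either by adding $t\bE$ to $\bZ$ or by adding $t$ to $V_{ij}$. By the triangle inequality, these moves increase $R$ by at most $2\lambda_1|t|$ and $(\lambda_2+\lambda_3)|t|$, respectively. The smaller of these bounds is $2b|t|$. Neither move can decrease $F$, and so
\[
0\le 2tS_{ij}+2b|t|+O(t^2).
\]
Dividing by $2|t|$ and letting $t\to0$ from each side gives $|S_{ij}|\le b$.
\end{proof}

\section*{Appendix B: Sharpness of the Conditions}

\subsection*{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
The matrix $\bS$ is positive definite, so the HGL objective tends to infinity as any eigenvalue of $\bT$ tends to zero or to infinity. Hence a solution exists, and it is unique by strict convexity.

(i) When $p=2$, we have $R(\bV,\bZ)=2\lambda_1|Z_{12}|+(\lambda_2+\lambda_3)(|V_{12}|+|V_{21}|)$, and so $\mathrm{P}(\bT)=2b|\Theta_{12}|$. The objective is then
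\[
-\log(\Theta_{11}\Theta_{22}-\Theta_{12}^2)+\sigma(\Theta_{11}+\Theta_{22})+2b\,(\Theta_{12}+|\Theta_{12}|).
\]
For fixed diagonal entries, its only minimizer is $\Theta_{12}=0$.

(ii) Suppose that the solution is block diagonal. Theorem~\ref{thm:nec} gives $\tau\le\lambda_1$, so $\tau>a$ forces $\tau>\lambda_2/2$. Now repeat the proof of Theorem~\ref{thm:nec} with $C_k=\{1\}$, this time adding $t$ to all $p-1$ off-diagonal entries in the first column of $\bV$. The resulting perturbation of $\hT$ is again negated by the sign change, so
\[
0\le 2(p-1)\tau t+\big(\lambda_2(p-1)+\lambda_3(p-1)^{1/q}\big)|t|+O(t^2).
\]
Dividing by $(p-1)|t|$ and letting $t\to0$ from below gives $2\tau\le\lambda_2+\lambda_3(p-1)^{1/q-1}$. Since $q>1$ and $2\tau>\lambda_2$, this fails for large $p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bhatia(2000)]{Bhatia00}
R.~Bhatia.
Pinching, trimming, truncating, and averaging of matrices.
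\emph{American Mathematical Monthly}, 107(7):602--608, 2000.

\bibitem[Danaher et~al.(2014)]{DWW14}
P.~Danaher, P.~Wang, and D.~M. Witten.
The joint graphical lasso for inverse covariance estimation across multiple classes.
\emph{Journal of the Royal Statistical Society, Series B}, 76(2):373--397, 2014.

\bibitem[Friedman et~al.(2008)]{FHT08}
J.~Friedman, T.~Hastie, and R.~Tibshirani.
Sparse inverse covariance estimation with the graphical lasso.
\emph{Biostatistics}, 9(3):432--441, 2008.

\bibitem[Gatermann and Parrilo(2004)]{GP04}
K.~Gatermann and P.~A. Parrilo.
Symmetry groups, semidefinite programs, and sums of squares.
\emph{Journal of Pure and Applied Algebra}, 192:95--128, 2004.

\bibitem[Mazumder and Hastie(2012)]{MH12}
R.~Mazumder and T.~Hastie.
Exact covariance thresholding into connected components for large-scale graphical lasso.
\emph{Journal of Machine Learning Research}, 13:781--794, 2012.

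\bibitem[Mohan et~al.(2014)]{Mohan14}
K.~Mohan, P.~London, M.~Fazel, D.~Witten, and S.-I. Lee.
Node-based learning of multiple Gaussian graphical models.
\emph{Journal of Machine Learning Research}, 15:445--488, 2014.

\bibitem[Tan et~al.(2014)]{Tan14}
K.~M. Tan, P.~London, K.~Mohan, S.-I. Lee, M.~Fazel, and D.~Witten.
Learning graphical models with hubs.
\emph{Journal of Machine Learning Research}, 15:3297--3331, 2014. arXiv:1402.7349.

\bibitem[Vu(2018)]{Vu18}
V.~Q. Vu.
Group invariance and computational sufficiency.
arXiv:1807.05985, 2018.

\bibitem[Wang et~al.(2026)]{WLL26}
H.~Wang, Y.~Liu, and Y.-J. Liu.
A semismooth Newton-based proximal augmented Lagrangian method for joint estimation of multiple Gaussian graphical models with clustered structure.
arXiv:2606.14041, 2026.

\bibitem[Witten et~al.(2011)]{WFS11}
D.~M. Witten, J.~H. Friedman, and N.~Simon.
New insights and faster computations for the graphical lasso.
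\emph{Journal of Computational and Graphical Statistics}, 20(4):892--900, 2011.

\bibitem[Yang et~al.(2012)]{Yang12}
S.~Yang, Z.~Lu, X.~Shen, P.~Wonka, and J.~Ye.
Fused multiple graphical lasso.
arXiv:1209.2139, 2012.

\bibitem[Zhu and Barber(2014)]{ZB14}
Y.~Zhu and R.~F. Barber.
The log-shift penalty for adaptive estimation of multiple Gaussian graphical models.
arXiv:1406.1812, 2014.

\end{thebibliography}

\end{document}
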